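# SHARP THRESHOLDS FOR DETECTING MASS OUTSIDE AN UNKNOWN SUPPORT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samples of sizes $n$ and $m$ are drawn from unknown distributions $\mu$ and $\nu$ on $[0,1]^d$. We must decide whether $\nu\le K\mu$, or whether $\nu$ puts mass at least $\delta$ at distance more than $r$ from the support of $\mu$. Here $K>1$ and $\delta$ are fixed, and $r\to0$. Let $N$ be the packing number of the cube at distance $r$. For the maximum norm, $\delta\le 3/10$ and $m\ge n/K$, the least possible sum of the error probabilities falls from one to zero at
$$n\sim\frac{KN}{\log N}\,\max_{s>0}\left[\frac{s^2}{\delta\cosh^2s}-\frac{s^2\tanh^2s}{K-1}\right].$$
This includes samples of equal length, and exact knowledge of $\nu$ would not lower the threshold. If instead $m\to\infty$ with $m=O(N^\kappa)$ for some $\kappa<1/2$, the threshold is $n\sim(1-\delta)KN/(\delta\log m)$, for every $L_p$ norm and every $\delta\in(0,1)$.

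**1. Introduction.** A machine whose operating conditions have changed need not be faulty. What calls for an alarm is that it enters states which it never enters in normal operation. Suppose that $X_1,\dots,X_n$ were recorded in normal operation and have distribution $\mu$ with support $S$, and that $Y_1,\dots,Y_m$ are recorded now and have distribution $\nu$. All observations are independent, and neither distribution is known.

Devroye and Wise [8, §4] took $m=n$ and raised an alarm when too many of the $Y_j$ lie outside the union of the closed balls $A(X_i,\rho_n)$. To control false alarms they assumed that $\nu$ has compact support in $S$, that $\nu(A)\le K\mu(A)$ for all balls $A$ centered in $S$, and that $n\rho_n^{2d}/\log n\to\infty$. By the Besicovitch covering theorem, their conditions on $\nu$ amount on a cube to $\nu\le K\mu$. We ask how small an excursion from $S$ can be detected under this assumption by any rule at all.

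Fix $d$, an $L_p$ norm with $1\le p\le\infty$, and numbers $K>1$ and $0<\delta<1$. For probability measures on $[0,1]^d$ consider
$$H_0:\ \nu\le K\mu,\qquad\qquad H_1:\ \nu\{y:\operatorname{dist}(y,S)>r\}\ge\delta .$$
The criterion is
$$R=\inf_D\Big[\sup_{H_0}P\{D=1\}+\sup_{H_1}P\{D=0\}\Big],$$
where $D$ ranges over all decision rules, possibly randomized. Let $N$ be the largest number of points of the cube whose mutual distances exceed $r$. Limits are taken along sequences of $(r,n,m)$ with $r\to0$. With $\rho_n=r$, the condition of [8] asks for $n\gg N^2\log N$.

The union of balls has since been studied as a detector by Baíllo, Cuevas and Justel [3] and as a set estimate by Biau, Cadre and Pelletier [6]. The work closest to ours concerns distributions on $N$ symbols. Valiant and Valiant [14] and Wu and Yang [16] showed that support size can be estimated from a sample of order $N/\log N$. For testing support size, see Ferreira Pinto and Harms [9], Bao, Gao and Yao [4], and Wang [15]. Han, Jiao and Weissman [11] estimated divergences from two samples under a bounded likelihood ratio, and Canonne, Jain, Kamath and Li [7] studied tolerant two-sample tests. These papers determine sample sizes up to constant or logarithmic factors. They lead one to expect the order $N/\log N$ here, and we claim no novelty for that order. Our purpose is to show that there is a sharp threshold and to find it.

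The first problem is that of samples of comparable length. Put
$$C=C(K,\delta)=\max_{s>0}\left[\frac{s^2}{\delta\cosh^2s}-\frac{s^2\tanh^2s}{K-1}\right].\tag{1}$$
In §2 we give a rule, for the maximum norm and $m\ge n/K$, which succeeds when $n\log N/(KN)$ tends to a limit above $C$. It pools the two samples in each small cell and attaches a sign according to the parity of the number of $Y$'s there. In §3 we construct a counterexample, for $\delta\le3/10$, which defeats every rule when the limit is below $C$, even if $\nu$ is known. For instance, $C(2,0.1)\approx3.62$.

The second problem, treated in §4, is that of a second sample shorter than a power $N^\kappa$ with $\kappa<1/2$. There is again a sharp threshold, but $\log N$ is replaced by $\log m$ and $C$ by $(1-\delta)/\delta$.

**2. Detection based on samples of comparable length.** The hypothesis $H_0$ concerns the sign of $K\mu-\nu$. We therefore want to estimate functions of the difference of two Poisson means. Unbiased estimation through power series goes back to Good and Toulmin [10], and complex analysis was applied to such problems by Polyanskiy and Wu [13]. The point of the next lemma is that passing from one mean to a difference does not increase the size of the estimate.

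LEMMA 1. *Let $\theta>1$, and let $f$ be entire and real on the real axis, with $|f(x^2)|=O(e^{2\theta|\operatorname{Im}x|})$ on $\mathbb C$. For $t>0$ define $g$ by*
$$e^zf(tz)=\sum_{k\ge0}g(k)\frac{z^k}{k!}.$$
*Then $g(k)^2=O(e^{\theta^3t})$ uniformly in $k$ and $t$. If $\xi$ and $\eta$ are independent Poisson variables with means $z,w\ge0$, then*
$$E\{(-1)^\eta g(\xi+\eta)\}=e^{-2w}f(t(z-w)).\tag{2}$$

*Proof.* We have $g(0)=f(0)$. For $k\ge1$ put $z=ke^{i\phi}$ and $y=\sqrt k\,|\sin(\phi/2)|$. Then $\operatorname{Re}z=k-2y^2$, $|\operatorname{Im}\sqrt z|=y$, and $2\theta\sqrt t\,y\le\theta^3t/2+2y^2/\theta$. Cauchy's formula gives
$$|g(k)|\le O(1)\,k!\,(e/k)^k\,e^{\theta^3t/2}\int_{-\pi}^{\pi}\exp\{-2(1-1/\theta)k\sin^2(\phi/2)\}\,d\phi .$$
The integral is $O(k^{-1/2})$ and $k!(e/k)^k\le e\sqrt k$, which proves the bound. By the binomial theorem, the left side of (2) equals
$$e^{-z-w}\sum_kg(k)\frac{(z-w)^k}{k!}=e^{-z-w}e^{z-w}f(t(z-w)).\qquad\text{Q.E.D.}$$

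For the maximum norm, $N=\lceil1/r\rceil^d$, and the cube can be partitioned into $N$ cells of diameter at most $r$. This is the only property of the norm that we use in this section.

THEOREM 1. *Let the norm be the maximum norm. If $m\ge n/K$ and*
$$\frac{n\log N}{KN}\to\gamma,\qquad C<\gamma<\infty,$$
*then $R\to0$.*

*Proof.* The bracket in (1) is positive for small $s$, vanishes at zero and tends to $-\infty$. Let $s>0$ attain its maximum. By (1), the function
$$Q(u)=C\,\frac{\cosh^2u}{u^2}+\frac{\sinh^2u}{K-1}$$
has minimum $1/\delta$ on $(0,\infty)$, attained at $s$. Put
$$a_0=\delta C\,\frac{\cosh s}{s},\qquad a_1=\frac{\delta\sinh s}{K-1},\qquad \Psi(u)=a_0\frac{\cosh u}{u}+a_1\sinh u .$$
The series expansion of $\Psi$ shows that it is convex on $(0,\infty)$. Moreover $\Psi(s)=\delta Q(s)=1$ and $\Psi'(s)=\delta Q'(s)/2=0$. Hence
$$a_0\cosh u+a_1u\sinh u\ge u\qquad(u\ge0).\tag{3}$$
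Also $a_0^2/C+a_1^2(K-1)=\delta^2Q(s)=\delta$. We can thus choose $\theta=1+\varepsilon>1$ so that
$$\delta_0=a_0^2\theta^5/\gamma+a_1^2(K-1)<\delta .$$

Apply Lemma 1 with $t=\theta^{-4}\log N$ and
$$f(x^2)=\left[(a_0\cos x-a_1x\sin x)\,\frac{\sin\varepsilon x}{\varepsilon x}\right]^2 .$$
Then $g^2=O(N^{1/\theta})$. The function $f$ is nonnegative on the whole real axis. The Cauchy–Schwarz inequality and (3) give
$$f(\lambda)\le a_0^2+a_1^2\lambda\quad(\lambda\ge0),\qquad f(-u^2)\ge u^2\Big(\frac{\sinh\varepsilon u}{\varepsilon u}\Big)^2\quad(u>0).\tag{4}$$

We now describe the rule. Use a Poisson number of the $X$'s, with mean $n/\theta$, and an independent Poisson number of the $Y$'s, with mean $n/(\theta K)$. The probability that either sample runs out tends to zero, so we may calculate as if the samples were infinite. The counts $\xi_i$ and $\eta_i$ in the $i$th cell $\Delta_i$ are then independent Poisson variables with means
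$$z_i=n\mu(\Delta_i)/\theta,\qquad w_i=n\nu(\Delta_i)/(\theta K).$$
Define
$$W=\sum_{i=1}^N(-1)^{\eta_i}g(\xi_i+\eta_i),\qquad V=t\sum_{i=1}^N\eta_iI_{\{\xi_i=0,\ \eta_i>t^{1/4}\}},\qquad U=\frac{tn}{\theta K},$$
and
$$\text{decide }H_1\text{ if and only if }\ W+V\ge U(\delta+\delta_0)/2 .$$
Notice that $U=t\sum w_i$ and $U/N\to\gamma/\theta^5$. Since $\operatorname{Var}W=O(N^{1+1/\theta})$, we have $(W-EW)/U\to0$ in probability, uniformly in $\mu$ and $\nu$.

Under $H_0$ we have $z_i\ge w_i$ for all $i$. By (2) and (4),
$$EW\le a_0^2N+a_1^2t\sum_i(z_i-w_i)=a_0^2N+a_1^2(K-1)U=(\delta_0+o(1))U.$$
With $k=t^{1/4}$, the identity $E2^{\eta_i}=e^{w_i}$ gives
$$E\{\eta_iI_{\{\xi_i=0,\,\eta_i>k\}}\}=e^{-z_i}w_iP\{\eta_i>k-1\}\le2^{1-k}w_i .$$
Thus $EV=o(U)$, and the probability of a false alarm tends to zero uniformly.

Under $H_1$, a cell containing a point at distance more than $r$ from $S$ has $z_i=0$. Divide the indices with $z_i=0$ into $I_1$, where $w_i\le\sqrt t$, and $I_2$, where $w_i>\sqrt t$. Then
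$$t\sum_{I_1\cup I_2}w_i\ge\delta U.\tag{5}$$
For $i\in I_1$ put $u=\sqrt{tw_i}$, so that $w_i=u^2/t\le ut^{-1/4}$. For $y>0$, the function $\log(\sinh y/y)$ is at least a positive constant times $\min(y,y^2)$. Hence $\sinh(\varepsilon u)/(\varepsilon u)\ge e^{w_i}$ for all $i\in I_1$ once $t$ is large. From (2), (4) and $f\ge0$ we get
$$EW\ge t\sum_{I_1}w_i .$$
The set $I_2$ has at most $Ut^{-3/2}$ elements. Therefore
$$V\ge t\sum_{I_2}(\eta_i-t^{1/4})\ge t\sum_{I_2}\eta_i-Ut^{-1/4},$$
and $t\sum_{I_2}\eta_i$ has mean $t\sum_{I_2}w_i$ and variance at most $tU=o(U^2)$. By (5) and Chebyshev's inequality, the probability of a missed alarm tends to zero uniformly. Q.E.D.

**3. A matching counterexample.** The rule of §2 uses no more than $n/K$ of the new observations. We now show that neither further observations from $\nu$ nor a different rule can improve its constant.

THEOREM 2. *Let $\delta\le3/10$, and let the norm and $m$ be arbitrary. If*
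$$\frac{n\log N}{KN}\to\gamma<C,$$
*then $R\to1$. This remains true if the rule is given $\nu$.*

The construction starts from two measures of a kind found in Krein's theory of the continuation of positive definite functions [12]. We derive what is needed directly.

LEMMA 2. *For each $c>0$ there are discrete probability measures $\beta$ and $\beta^*$ on $[0,\infty)$, with $O(\sqrt L)$ atoms in $[0,L]$ as $L\to\infty$, such that for $s>0$,*
$$\int\frac{\beta(d\lambda)}{\lambda+s^2}=\frac1{s^2+cs\coth s},\qquad\int\frac{\beta^*(d\lambda)}{\lambda+s^2}=\frac1{s^2+cs\tanh s}.\tag{6}$$
*In particular, $\int\lambda^{-1}\beta(d\lambda)=1/c$ and $\beta^*\{0\}=1/(1+c)$. If $y\ge1$, $f$ is entire, and $f(x^2)$ is bounded for $|\operatorname{Im}x|\le y$, then*
$$\Big|\int f\,d(\beta-\beta^*)\Big|\le5c\,e^{-2y}\sup_{|\operatorname{Im}x|=y}|f(x^2)|.\tag{7}$$

*Proof.* With $w=x^2$, let
$$G(w)=\frac{-1}{w-cx\cot x},\qquad G^*(w)=\frac{-1}{w+cx\tan x}.$$
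The expansions
$$-x\cot x=-1+\sum_{k\ge1}\frac{2w}{k^2\pi^2-w},\qquad x\tan x=\sum_{k\ge1}\frac{2w}{(k-\frac12)^2\pi^2-w}$$
show that $G$ and $G^*$ map the upper half-plane analytically into itself. Both are asymptotic to $-1/w$ as $w\to i\infty$. By Nevanlinna's theorem [1, Chap. 3], a function with these two properties is the integral of $1/(\lambda-w)$ against a probability measure on the real line. Call the two measures $\beta$ and $\beta^*$.

The functions are meromorphic and real on the real axis, so the measures are carried by their poles. At $w=-s^2$ they take the finite values in (6), so there are no negative poles. Letting $s\downarrow0$ in (6) gives the two particular values. At a pole $w=x^2\ge0$, the number $x+\arctan(x/c)$ is a multiple of $\pi/2$. This gives the count of atoms.

Put $E_\pm(x)=(c\pm ix)e^{\pm ix}$. Then
$$x\,[G(x^2)-G^*(x^2)]=\frac{c}{(c\cos x-x\sin x)(x\cos x+c\sin x)}=\frac{4ic}{E_+^2-E_-^2}.$$
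Multiply by $f(x^2)$ and integrate around the rectangle with sides $\operatorname{Im}x=\pm y$ and $\operatorname{Re}x=\pm(k+\frac14)\pi$. As $k\to\infty$, the sum of the residues tends to $-\int f\,d(\beta-\beta^*)$.

On the vertical sides, $E_+^2-E_-^2=-2ix^2\sin2x+O(|x|)$ and $|\sin2x|\ge1$, so their contribution tends to zero. On the upper side $|E_+|\le e^{-2y}|E_-|$, whence
$$|E_+^2-E_-^2|\ge(1-e^{-4})\,e^{2y}\,\big((\operatorname{Re}x)^2+y^2\big).$$
The same bound holds on the lower side by symmetry. Integration gives (7). Q.E.D.

We shall use two pairs $(\pi_0,\pi_1)$ of probability measures. The *plain pair* is $(\beta,\beta^*)$. The *shifted pair* depends also on $s>0$ and uses a change of measure employed by Wu and Yang [16]. Let $\beta_s$ and $\beta_s^*$ be the translates of $\beta$ and $\beta^*$ by $s^2$ to the right, and put
$$b=s^2+cs\tanh s,\qquad \tau=\big[\cosh^2s+(s/c)\sinh s\cosh s\big]^{-1}.\tag{8}$$
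Let $\pi_0(d\lambda)=(b/\lambda)\beta_s^*(d\lambda)$, and let $\pi_1$ be $(b/\lambda)\beta_s(d\lambda)$ plus an atom of mass $\tau$ at zero. By (6), both are probability measures. Both have mean $b$, and $\pi_0$ is carried by $[s^2,\infty)$.

For either pair and large $t$, let $J=\lceil8t^3\rceil$, and let $\omega$ put mass $t^{-10}$ on each of $t,2t,\dots,Jt$. For $h=0,1$ let $\alpha_h$ be the probability measure proportional to
$$e^{-\lambda/t^2}I_{\{\lambda\le t^4\}}\pi_h(d\lambda)+\omega(d\lambda).\tag{9}$$
The mass and the first moment of $\omega$ tend to zero, and the mass of (9) tends to one. The common part $\omega$ serves to mask a difference, as do the heavy symbols in the lower bound of Batu et al. [5].

LEMMA 3. *Let $P_h$ be the law of a Poisson variable with random mean $\lambda/t$, where $\lambda$ has law $\alpha_h$. For either pair, with $c$ and $s$ fixed and $t\to\infty$,*
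$$\sum_k\big(\sqrt{P_0(k)}-\sqrt{P_1(k)}\big)^2=O(t^{12}e^{-t}).$$
*Consequently, the total variation distance between the $L$-fold products of $P_0$ and $P_1$ tends to zero if $Lt^{12}e^{-t}\to0$.*

*Proof.* Let $\tilde P_h$ be the Poisson mixture formed with (9) before normalization. For real $|\sigma_k|\le1$ put
$$F(\lambda)=e^{-\lambda/t^2}\sum_k\sigma_ke^{-\lambda/t}\frac{(\lambda/t)^k}{k!}.$$
If $\lambda=x^2+u$ with $u\ge0$, then $|\lambda|-\operatorname{Re}\lambda\le2(\operatorname{Im}x)^2$ and $-\operatorname{Re}\lambda\le(\operatorname{Im}x)^2$. Hence
$$|F(x^2+u)|\le e^{t/2+1/4}\qquad\text{for }|\operatorname{Im}x|\le t/2 .$$
For the plain pair, (7) with $y=t/2$ yields $\int F\,d(\pi_0-\pi_1)=O(e^{-t/2})$. For the shifted pair,
$$\int F\,d(\pi_0-\pi_1)=b\int\frac{F(\lambda+s^2)-F(0)}{\lambda+s^2}\,(\beta^*-\beta)(d\lambda).$$
The integrand is entire, and $|x^2+s^2|\ge1$ on $|\operatorname{Im}x|=t/2$ for large $t$, so the same bound holds. Truncation at $t^4$ changes each integral by at most $e^{-t^2}$. Taking the supremum over the $\sigma_k$, we obtain
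$$\sum_k|\tilde P_0(k)-\tilde P_1(k)|=O(e^{-t/2}).$$

A Poisson variable with mean $k\ge1$ equals $k$ with probability at least $1/(e\sqrt k)$, and one with mean 1 vanishes with probability $1/e$. Owing to $\omega$, therefore, $\tilde P_h(k)\ge t^{-12}$ for $0\le k\le J$ and large $t$. Thus
$$\sum_{k\le J}\Big(\sqrt{\tilde P_0(k)}-\sqrt{\tilde P_1(k)}\Big)^2\le t^{12}\sum_{k}\big(\tilde P_0(k)-\tilde P_1(k)\big)^2=O(t^{12}e^{-t}).$$
For $k>J$, bound each term by $|\tilde P_0(k)-\tilde P_1(k)|$. The contribution of $\omega$ cancels, and the remaining Poisson means are at most $t^3$. These terms therefore sum to $O(e^{-t^3})$. The vectors $(\tilde P_h(k)^{1/2})_k$ have norms tending to one, so normalizing them multiplies their distance by at most $2+o(1)$.

The last assertion follows because squared Hellinger distance is subadditive over products. Q.E.D.

Both lower bounds of the paper use the following reduction. Fix points $v_0,\dots,v_{N-1}$ of the cube at mutual distances greater than $r$. Given weights $z_i\ge0$ with sum $Z$, put $\mu\{v_i\}=z_i/Z$, and let the $\xi_i$ be independent Poisson variables with means $z_i$. A point $v_i$ with $z_i=0$ is at distance more than $r$ from $S$.

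If $Z/n\to\theta>1$, then $\sum\xi_i\ge n$ with probability tending to one. Listing $\xi_i$ copies of each $v_i$ in random order then supplies $n$ independent observations from $\mu$. To prove that $R\to1$, it is thus enough to choose the weights and $\nu$ at random, in two ways $h=0,1$, so that

(a) $Z/n\to\theta$ in probability, and $H_h$ holds with probability tending to one;

(b) the total variation distance between the two laws of $(\xi_0,\dots,\xi_{N-1},Y_1,\dots,Y_m)$ tends to zero.

*Proof of Theorem 2.* Let $s$ attain the maximum in (1). We first check that $s^2<C$. Write $T=\tanh s$ and $B=1/\delta+1/(K-1)$, so that $C=s^2(1/\delta-BT^2)$. Stationarity gives
$$1/\delta-BT^2=BsT(1-T^2).$$
Since $B>1/\delta$, this forces $sT<1$, and so $s<1.2$. Eliminating $B$, we find
$$\frac{s^2}{C}=\delta\Big(1+\frac{\sinh2s}{2s}\Big)<\frac3{10}\Big(1+\frac{\sinh2.4}{2.4}\Big)<1 .$$
Increasing $n$ cannot increase $R$, so we may assume that $s^2<\gamma<C$.

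Put $a=s^2/\gamma<1$. Since $\gamma<C$ and $Q(s)=1/\delta$, there is $K'\in(1,K)$ with
$$\frac{\cosh^2s}{a}+\frac{\sinh^2s}{K'-1}<\frac1\delta .$$
Take the shifted pair with $c=(K'-1)s/(a\tanh s)$. By (8),
$$a\tau>\delta,\qquad b/\gamma=a+K'-1 .$$
Choose $\theta>1$ so close to one that
$$a\tau/\theta^3>\delta,\qquad a-a/\theta^3<K-K',\tag{10}$$
and let $t=\theta\log N$.

Under choice $h$, draw $\lambda_1,\dots,\lambda_{N-1}$ independently from $\alpha_h$, and set
$$z_i=\frac{\lambda_i}t\quad(i\ge1),\qquad z_0=\theta n-\frac{n(a+K'-1)}{\theta K}>0 .$$
Under both choices let
$$\nu\{v_i\}=\frac{a}{\theta^3(N-1)}\quad(i\ge1),\qquad\nu\{v_0\}=1-\frac a{\theta^3}.$$
The $\lambda_i$ are $O(t^4)$ and their mean tends to $b$. Chebyshev's inequality gives, in probability,
$$\sum_{i\ge1}z_i\sim\frac{Nb}t\sim\frac{n(a+K'-1)}{\theta K}.$$
Hence $Z/n\to\theta$.

Under choice 0, every $\lambda_i$ is at least $s^2$. For $i\ge1$,
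$$K\mu\{v_i\}\ge\frac{Ks^2}{tZ}\sim\frac a{\theta^2N},$$
and the last quantity is asymptotic to $\theta\,\nu\{v_i\}$. By (10),
$$K\mu\{v_0\}\to K-\frac{a+K'-1}{\theta^2}\ge1-a+K-K'>\nu\{v_0\}.$$
Thus $H_0$ holds with probability tending to one. Under choice 1, the fraction of vanishing $\lambda_i$ tends to $\tau$ in probability. The corresponding points have $\nu$-mass tending to $a\tau/\theta^3>\delta$. This proves (a).

The counts $\xi_1,\dots,\xi_{N-1}$ are independent with law $P_h$, while $z_0$ and $\nu$ are nonrandom and do not depend on $h$. Since $Nt^{12}e^{-t}\to0$, Lemma 3 proves (b). Revealing $\nu$ changes nothing. Q.E.D.

COROLLARY. *Let $m=n$ and $\delta\le3/10$, let the norm be the maximum norm, and suppose that $r^dn\log n\to\ell\in(0,\infty)$. Then $R\to0$ if $\ell>KC(K,\delta)$, and $R\to1$ if $\ell<KC(K,\delta)$.*

Indeed, $N\sim n\log n/\ell$, so Theorems 1 and 2 apply with $\gamma=\ell/K$.

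No tuning of the counting rule of [8] reaches this scale. If $\rho_n>r$, two point masses at a distance in $(r,\rho_n]$ satisfy $H_1$ and give the count zero, as do two equal point masses. Suppose instead that $\rho_n\le r$ and $n=o(N)$. If $\mu=\nu$ is uniform on the $v_i$, the uncovered fraction of the $Y$'s tends to one. If $\mu$ is concentrated at $v_0$ and $\nu$ moves mass $\delta$ from $v_0$ to $v_1$, it tends only to $\delta$. A rule that raises an alarm for large counts fails on one of these two pairs.

**4. Detection based on a short second sample.** Records of normal operation may be plentiful when only a few new measurements can be made. For this case we keep the balls of [8], and replace the indicator that a ball is empty by a weight that depends on how many $X$'s it contains. Throughout this section the norm and $\delta\in(0,1)$ are arbitrary.

THEOREM 3. *Let $M=\min(m,N)\to\infty$. If*
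$$\frac{n\log M}{KN}\to\gamma,\qquad\frac{1-\delta}\delta<\gamma<\infty,$$
*then $R\to0$.*

*Proof.* We need the following form of the Caro–Wei inequality (see [2]):
$$\int\frac{\nu(dy)}{\nu(A(y,r))}\le N.\tag{11}$$
To verify it, draw an infinite independent sequence from $\nu$. At most $N$ of its terms are farther than $r$ from all earlier terms. Summing a geometric series shows that the expected number of such terms is the left side of (11).

Choose $\theta>1$ with $\delta_0=\delta^2+(1-\delta)^2\theta^5/\gamma<\delta$, and put $2\varepsilon=1-1/\theta$. Apply Lemma 1 with $t=\theta^{-4}\log M$ and
$$f(x^2)=\Big[\delta\cos x+(1-\delta)\frac{\sin x}x\Big]^2 .$$
Then $g^2=O(M^{1-2\varepsilon})$, $f(0)=1$, and
$$0\le f(\lambda)\le\delta^2+(1-\delta)^2/\lambda\qquad(\lambda>0).\tag{12}$$

As in §2, use a Poisson number of the $X$'s with mean $n/\theta$. Let $\xi(y)$ count those in $A(y,r)$. Its mean is $z(y)=n\mu(A(y,r))/\theta$. Let $B$ be the set of $y$ for which $A(y,r)$ contains at most a fraction $M^{\varepsilon-1}$ of the first $\lfloor m/2\rfloor$ of the $Y$'s. Give $y$ the score $g(\xi(y))$ if $y\in B$, and the score $I_{\{\xi(y)=0\}}$ otherwise. Let $T$ be the average score of the remaining $Y$'s. Decide $H_1$ if and only if $T\ge(\delta+\delta_0)/2$.

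By Chernoff's bound there is a number $\zeta$, which depends only on $M$ and $\varepsilon$ and decreases faster than every power of $M$, such that
$$P\{y\in B\}\le\zeta\ \text{ if }\nu(A(y,r))>2M^{\varepsilon-1},\qquad P\{y\notin B\}\le\zeta\ \text{ if }\nu(A(y,r))<\tfrac12M^{\varepsilon-1}.$$
Let $B_0=\{y:\nu(A(y,r))\le2M^{\varepsilon-1}\}$. A maximal $r$-separated subset of $B_0\cap A(y,2r)$ has at most $5^d$ points, by comparison of volumes. Hence $\nu(B_0\cap A(y,2r))\le2\cdot5^dM^{\varepsilon-1}$. The counts $\xi(y)$ and $\xi(y')$ are independent when $\|y-y'\|>2r$, so
$$E\operatorname{Var}\Big\{\int_Bg(\xi(y))\,\nu(dy)\,\Big|\,B\Big\}\le O(M^{1-2\varepsilon})\,\big(2\cdot5^dM^{\varepsilon-1}+2\zeta\big)\to0 .$$
Given $B$ and the counts, the variance of $T$ is $O(M^{1-2\varepsilon}/m)\to0$. By (2) with $w=0$, it follows that
$$T-\int_Bf(tz(y))\,\nu(dy)-\nu\{y\notin B:\xi(y)=0\}\to0$$
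in probability, uniformly in $\mu$ and $\nu$.

Under $H_1$, $z(y)$ vanishes on a set of $\nu$-measure at least $\delta$. The two subtracted terms then add up to at least $\delta$ with probability one. Under $H_0$ we have $z(y)\ge n\nu(A(y,r))/(\theta K)$. By (11) and (12), the first term is at most
$$\delta^2+(1-\delta)^2\frac{\theta KN}{tn}\to\delta_0 .$$
The second has expectation at most $\zeta+\exp\{-nM^{\varepsilon-1}/(2\theta K)\}$. This tends to zero because $n/K\sim\gamma N/\log M$ and $N\ge M$. Q.E.D.

In the matching counterexample, $\mu$ is chosen in the same random way under both hypotheses. Only the placement of $\nu$ differs.

THEOREM 4. *Let $m\to\infty$ with $m=O(N^\kappa)$ for some $\kappa<1/2$. If*
$$\frac{n\log m}{KN}\to\gamma,\qquad0<\gamma<\frac{1-\delta}\delta,$$
*then $R\to1$.*

*Proof.* Choose $c$ with $\gamma<c<(1-\delta)/\delta$, and $\theta\in(1,K)$ with $\theta^3\gamma<c$. Let $t=\theta\log m$, and form $\alpha_0$ and $\alpha_1$ from the plain pair. Let $\Gamma$ be the set of their positive atoms. It has $O(t^3)$ elements, each of size $O(t^4)$. Put
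$$p(\lambda)=\theta^3\gamma\,\frac{\alpha_0\{\lambda\}}\lambda+t^{-10}\quad(\lambda\in\Gamma),\qquad p(0)=1-\sum_{\Gamma}p(\lambda).$$
By Lemma 2, $p(0)\to1-\theta^3\gamma/c>0$. Thus $p$ is eventually a probability distribution, and its mean tends to $\theta^3\gamma$.

Write $N'=N-1$. Under both choices draw $\lambda_1,\dots,\lambda_{N'}$ independently from $p$, and call $\lambda_i$ the type of $v_i$. Set $z_i=\lambda_i/t$ for $i\ge1$ and $z_0=\theta n-E\sum_{i\ge1}z_i$. The expectation is asymptotic to $\theta^2n/K$, so $z_0$ is eventually positive.

Let $N_\lambda$ be the number of points of type $\lambda$, and fix $\kappa<\kappa'<1/2$. By Chebyshev's inequality, the event
$$\Big|\frac{N_\lambda}{N'p(\lambda)}-1\Big|\le N^{-\kappa'}\quad\text{for all }\lambda\in\Gamma\cup\{0\}\tag{13}$$
fails with probability $O(t^{13}N^{2\kappa'-1})\to0$. On this event $Z/n\to\theta$, and under choice $h$ we let $\nu$ give mass $\alpha_h\{\lambda\}/N_\lambda$ to each point of type $\lambda$. Off this event let $\nu$ be concentrated at $v_0$.

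Under choice 0, on (13), points of type zero receive no mass. Uniformly over the other $i\ge1$,
$$\nu\{v_i\}\le(1+o(1))\frac{\lambda_i}{\theta^3\gamma N},\qquad K\mu\{v_i\}=\frac{K\lambda_i}{tZ}\sim\frac{\lambda_i}{\theta^2\gamma N}.$$
Hence $H_0$ eventually holds. Under choice 1, the points of type zero have mass $\alpha_1\{0\}\to1/(1+c)>\delta$. This proves (a).

For (b), compare choice $h$ with the following auxiliary experiment. Draw $Y_1,\dots,Y_m$ uniformly without replacement from $v_1,\dots,v_{N'}$. Give these points independent types from $\alpha_h$, and give the other points independent types from $p$. Generate the counts from the types as before.

Consider an assignment of types satisfying (13), together with distinct values $Y_j=v_{i_j}$. The ratio of its probabilities in the original and the auxiliary experiment is
$$\prod_{j=1}^m\frac{(N'-j+1)\,p(\lambda_{i_j})}{N_{\lambda_{i_j}}}=1+O(mN^{-\kappa'}+m^2/N)=1+o(1).$$
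In the original experiment such outcomes have total probability tending to one, since on (13) the chance of a tie among the $Y$'s is $O(m^2t^{10}/N)$. The total variation distance between the two experiments therefore tends to zero.

In the auxiliary experiment, the law of the $Y$'s does not depend on $h$. Given the $Y$'s, all counts are independent. The $m$ counts at the selected points have law $P_h$, and the laws of the others do not depend on $h$. Since $mt^{12}e^{-t}\to0$, Lemma 3 proves (b). Q.E.D.

For $\delta\le3/10$ the two constants are different, because
$$C<\frac1\delta\max_{s>0}\frac{s^2}{\cosh^2s}=\frac{0.4392\ldots}{\delta}<\frac{1-\delta}{\delta}.$$
A long second sample thus improves the constant as well as the logarithm. For $m$ between the ranges of Theorems 4 and 1, Theorems 2 and 3 give bounds whose constants do not agree. We have not determined the threshold there, nor for samples of equal length when $\delta>3/10$ or when the norm is not the maximum norm.
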